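# Approximating Replica Placement with Several Objects in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benoit, Rehn and Robert asked how to place replicas in a tree when several objects share heterogeneous servers under QoS and bandwidth constraints, and when reads and writes are charged. We give approximation algorithms for any number of objects under the *Multiple* policy, where the request rate of a client may be split among its ancestors.

If all replicas have the same cost and there is no write cost, a deterministic polynomial algorithm achieves ratio 64 and violates no constraint. The ratio is 8 without bandwidth constraints.

For arbitrary storage costs, with read costs and with write costs for updates that reach the root, a randomized algorithm achieves expected ratio $O_\varepsilon(\log\log n)$ on trees of size $n$. It exceeds capacities and bandwidths by a factor at most $1+\varepsilon$. Without this tolerance, no polylogarithmic ratio is possible unless NP has quasi-polynomial algorithms. The linear program that we use has integrality gap $\Omega(\log\log n/\log\log\log n)$ even when capacities are doubled.

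**Key-words:** replica placement, tree networks, several objects, hard capacities, approximation algorithms.

## 1 Introduction

A distribution tree has clients at its leaves and candidate servers at its internal nodes. A request for an object travels towards the root until it is processed by a node that holds a replica of that object. Nodes have limited capacity, links have limited bandwidth, and a Quality of Service (QoS) bound limits how far a request may travel. The goal is to serve all requests at minimum cost.

Benoit, Rehn and Robert [1] classified the basic versions of this problem for a single object. They then formulated a general model and left its algorithmic treatment as a long-term challenge. In that model, several objects with different sizes, processing times and QoS bounds share the same heterogeneous servers, and the objective combines storage, read and write costs. Later approximation algorithms [3, 4, 5] handle one object, identical servers and no bandwidth constraints. We know of no earlier guarantee for the general model.

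Our first result concerns the number of replicas. Under the *Multiple* policy, it can be approximated within a constant factor for any number of objects, while every capacity, QoS and bandwidth constraint is respected. Read costs may be added to the objective.

Our second result concerns the full objective, where updates must reach the original copy at the root. With arbitrary storage costs the problem is very hard to approximate, even on a chain. A small tolerance changes this: if capacities and bandwidths may be exceeded by a fixed factor $1+\varepsilon$, we obtain an expected ratio $O(\log\log n)$. We also disprove the conjecture of [1] that, with identical servers, assigning each client to a single server at most doubles the number of replicas.

Section 2 states the model and Section 3 gives two examples. Section 4 contains the hardness results and Section 5 the linear program. The two algorithms are in Sections 6 and 7. Section 8 extends the first one, Section 9 discusses related work, and Section 10 concludes.

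## 2 Framework

### 2.1 Definitions and notations

The tree has a set $\mathcal C$ of clients (the leaves) and a set $\mathcal N$ of nodes. Let $n=|\mathcal C|+|\mathcal N|$. We write $T_j$ for the set of nodes in the subtree of $j$, including $j$. All data are nonnegative rationals.

- **Clients –** Client $i$ requests object $k(i)$ at rate $r_i>0$. A client that requests several objects is replaced by several siblings. The ancestors of $i$ within its QoS distance form a path $P_i$ that starts at the parent of $i$.
- **Nodes –** Node $j$ has capacity $W_j>0$. A request for object $k$ uses $t_{jk}>0$ units of this capacity. A replica of $k$ on $j$ costs $\mathrm{sc}_{jk}$.
- **Links –** The link from $j$ to its parent has length $\mathrm{comm}_j$ and bandwidth $\mathrm{BW}_j$, which may be infinite. We set $\mathrm{BW}_{\rm root}=\infty$. A request for $k$ has size $s_k>0$. The traffic on a client's own link is the same in all solutions, so we ignore the bandwidth of that link.

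### 2.2 Problem instances

A solution consists of a set $R$ of node–object pairs, the replicas, and of fractions $y_{ij}\ge0$ with $\sum_j y_{ij}=1$. We require $(j,k(i))\in R$ whenever $y_{ij}>0$. This is the *Multiple* policy, which we assume unless stated otherwise. The *Upwards* policy also requires $y_{ij}\in\{0,1\}$.

Write $y_i(A)=\sum_{j\in A}y_{ij}$, and define
$$\ell_{jk}=\sum_{i:\,k(i)=k}r_iy_{ij},\qquad L_j=\sum_k t_{jk}\ell_{jk},\qquad S_j=\sum_{v\in T_j}\sum_k s_k\ell_{vk}.$$
Thus $L_j$ is the load of $j$, and $S_j$ is the total size of the requests served in $T_j$. Let $D_j$ be the total size of the requests issued below $j$. The traffic on the link above $j$ is
$$D_j-S_j=\sum_{i\text{ below }j}s_{k(i)}r_i\,(1-y_i(T_j)).$$

A solution is *valid* if it satisfies three constraints.

- **Server capacity –** $L_j\le W_j$.
- **QoS –** $y_{ij}=0$ for $j\notin P_i$.
- **Link capacity –** $D_j-S_j\le \mathrm{BW}_j$.

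The cost of a solution is the sum of three terms.

- **Storage cost –** $\sum_{(j,k)\in R}\mathrm{sc}_{jk}$.
- **Read cost –** A weight $\beta$ times the sum, over all links, of length times traffic. This is an affine function of $\ell$.
- **Write cost –** For each object $k$, a weight $u_k$ times the length of the subtree that joins its replicas to the root. Using a minimum spanning tree of the replicas and the root would change this term by a factor at most 2.

We call the general problem **Replica Placement**. **Replica Counting** is the case where all $\mathrm{sc}_{jk}=1$ and all $u_k=0$. Unlike in [1], it allows heterogeneous servers, all three constraints and a read cost.

We assume that a valid solution exists, which can be tested by linear programming. The minimum cost of a valid solution is OPT.

## 3 Two examples

### 3.1 One object versus several objects

Take a chain of two nodes of capacity 1. Below it, put two clients of rate 1 that request objects $a$ and $b$. A replica of $a$ on the first node serves one unit. Adding $b$ on the first node gains nothing, and neither does adding $a$ on the second node. Adding both serves everything.

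Hence the amount served is not a submodular function of $R$. The greedy analysis of capacitated covering [6, 7] does not apply to several objects.

### 3.2 *Multiple* versus *Upwards*

It is conjectured in [1] that, for one object and identical servers, *Upwards* needs at most twice as many replicas as *Multiple*. The ratio is in fact unbounded.

Let all capacities be $3m$. The root has a client of rate $m$, and $m$ child nodes that each have one client of rate 1. It also has a further child $v$, whose child $v'$ has three clients of rate $2m$.

Under *Multiple*, nodes $v$ and $v'$ serve the three large clients and the root serves the others. Three replicas suffice. Under *Upwards*, the large clients need three different servers, so one of them uses the root. The root is then full, and the optimum is $m+3$.

## 4 Complexity results

Table 1 summarizes the results. This section proves the lower bounds.

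| | No violation | Capacities and bandwidths times $1+\varepsilon$ |
|---|---|---|
| Replica Counting | ratio 64; APX-hard | ratio 64 |
| Replica Placement | hard within $2^{\log^{1-\eta}n}$ | expected ratio $O(\varepsilon^{-3}\log(\varepsilon^{-1}\log n))$; hard within $\Omega(1/\varepsilon)$ |

*Table 1: Approximability under the Multiple policy. The complexity assumptions are those of Theorems 1 and 2.*

### 4.1 With arbitrary storage costs

**Theorem 1.** *Let $0<\eta<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, Replica Placement has no polynomial algorithm with ratio $2^{\log^{1-\eta}n}$. This holds on a chain, with storage costs only, and without QoS or bandwidth constraints.*

*Proof.* In the fixed-charge flow problem, each arc $a$ of a digraph has a capacity $W_a$ and a cost $c_a$. We seek a cheapest set of arcs that carries a flow of value $F$ from a source to a sink. For every $\eta\in(0,1)$, this problem has the stated inapproximability [8, 9].

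Given a feasible instance, build a chain with one node of capacity $W_a$ for each arc $a$. Let all $t_{jk}=1$. Each vertex $p$ becomes an object, requested by one client at the bottom of the chain. Its rate is $\sum_{a\text{ into }p}W_a$, increased by $F$ for the source and decreased by $F$ for the sink. Clients of rate 0 are omitted.

On node $a=(p,q)$, a replica of $q$ is free and a replica of $p$ costs $c_a$. Every other replica costs $2^n(1+\sum_a c_a)$, so no solution within the stated ratio uses one.

The total demand equals the total capacity, so every node is full. If node $a=(p,q)$ serves $f_a$ requests for $p$, it serves $W_a-f_a$ requests for $q$. All clients are served exactly when $f$ is a flow of value $F$. The cost $c_a$ must be paid exactly when $f_a>0$. The reduction thus preserves costs. ∎

### 4.2 With QoS constraints

**Theorem 2.** *The following statements hold with one object and QoS constraints.*

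1. *For each integer $f\ge3$, it is NP-hard to find a solution of cost at most $(f-2)\,\mathrm{OPT}$, even if capacities may be exceeded by a factor $1+1/f$. This holds with storage costs in $\{0,1\}$, and also with unit storage costs and a write cost.*
2. *Replica Counting is APX-hard.*

*Proof.* Vertex cover in $f$-uniform hypergraphs is NP-hard to approximate within any constant below $f-1$ [10]. Take such a hypergraph, with edges $1,\dots,m$, and let $\Gamma=f^2$.

Build a chain $g_1,\dots,g_m$ with root $g_m$, where $g_d$ has capacity $(f-1)\Gamma^d$. For each vertex $v$, give $g_1$ a child $a_v$ whose capacity is the total demand. For each edge $d\ni v$, attach to $a_v$ a client of rate $\Gamma^d$ whose QoS path ends at $g_d$. All $t_{jk}$ are 1.

Replicas on the chain and on a vertex cover give a valid solution: $g_d$ serves the at most $f-1$ remaining clients of edge $d$. Conversely, suppose that no vertex of edge $d$ has a replica. Then $g_1,\dots,g_d$ receive at least $f\Gamma^d$ requests. Their augmented capacity is strictly less than
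$$(1+1/f)(f-1)\,\Gamma^d\,\frac{\Gamma}{\Gamma-1}=f\Gamma^d .$$
So every solution contains a vertex cover.

For statement 1, let replicas cost 1 on the nodes $a_v$ and 0 on the chain. Alternatively, use unit storage costs, length 1 above each $a_v$, very short links on the chain, and a very large write weight. The cost divided by that weight is then arbitrarily close to the size of the cover.

For statement 2, take $f=2$ and a cubic graph. Give each $g_d$ one more unit of capacity and a client of rate 1 that can use only $g_d$. The optimum is $m+\tau$, where $\tau\ge m/3$ is the vertex cover number. Vertex cover is APX-hard on cubic graphs [11]. ∎

## 5 Linear programming formulation

### 5.1 The relaxation

Let
$$b_j=\max\Bigl(0,\ \max_{v\in T_j}(D_v-\mathrm{BW}_v)\Bigr).$$
Both $b_j$ and $S_j$ are nondecreasing towards the root. The link constraints hold if and only if $S_j\ge b_j$ for all $j$.

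The program has nonnegative variables $x_{jk}$, $y_{ij}$ for $j\in P_i$, and $z_{jk}$ for $j$ other than the root. Write $X(A)=\sum_{j\in A}\sum_k x_{jk}$. We minimize
$$\sum_{j,k}\mathrm{sc}_{jk}x_{jk}+\text{read cost}+\sum_{j,k}u_k\,\mathrm{comm}_j\,z_{jk}$$
subject to
$$
\begin{aligned}
&(1)\quad y_i(P_i)=1, \\
&(2)\quad y_{ij}\le x_{j,k(i)},\\
&(3)\quad t_{jk}\ell_{jk}\le W_jx_{jk}, \\
&(4)\quad L_j\le W_j,\\
&(5)\quad X(T_j)\ge1 &&\text{if } b_j>0,\\
&(6)\quad S_j\ge b_h-(b_h-b_j)\,X(T_h\setminus T_j)&&\text{for } j\in T_h,\\
&(7)\quad y_i(T_j)\le z_{j,k(i)} .
\end{aligned}
$$
For $h=j$, constraint (6) says that $S_j\ge b_j$.

**Lemma 1.** *The value of the program is at most* OPT.

*Proof.* Given a valid solution, let $x$ be the indicator of $R$. Let $z_{jk}$ indicate whether $T_j$ contains a replica of $k$. Constraints (1)–(4) and (7) are immediate.

If $b_j>0$, some request is served in $T_j$, which gives (5). If $T_h\setminus T_j$ contains no replica, then $S_j=S_h\ge b_h$. Otherwise the right side of (6) is at most $b_j$. ∎

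### 5.2 Quality of the lower bound

The next result shows that the dependence on $n$ in Section 7 is nearly the best that this program allows. The algorithms do not use it.

**Proposition 1.** *There are arbitrarily large instances, with one object and QoS constraints, on which every solution costs $\Omega(\log\log n/\log\log\log n)$ times the value of the program. This remains true if the solution may use doubled capacities.*

*Proof.* Fix $m\ge2$, and let $B=8m+1$ and $\Delta=B^{4m+1}$. Give each letter $a\in\{1,\dots,4m\}$ a probability $p_a$ proportional to $B^{-a}$. The nodes are the words of length at most $\Delta$, and the root is the empty word. Node $\sigma a$ is a child of $\sigma$. It has *level* $a$ and cost $\Pr[\sigma]$, the product of the probabilities of the letters of $\sigma$. These costs sum to $4m\Delta$. The root has level $\infty$ and will lie on no QoS path.

Write $u\to v$ if $u$ is a proper ancestor of $v$, the level of $v$ exceeds that of $u$, and no node between them has a level exceeding that of $u$. A *sequence* is a list $u_1\to\dots\to u_q$.

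Let $e(v)$ be the depth of the nearest proper ancestor of $v$ whose level is at least that of $v$. If $u\to v$, then $e(v)\le e(u)<\mathrm{depth}(u)$, while every node between them has $e\ge\mathrm{depth}(u)$. A sequence therefore consists exactly of the nodes on the path from $u_1$ to $u_q$ with $e<\mathrm{depth}(u_1)$.

For every sequence of $m$ nodes, attach a client to $u_m$ whose QoS path ends at $u_1$. Take $\Gamma>2n$. The client has rate $r=\Gamma^{-2\,\mathrm{depth}(u_1)}$, and node $v$ has capacity $\Gamma^{-2e(v)-1}$. All $t_{jk}$ are 1. Nodes with no client below them play no role and may be deleted.

The nodes of a client's sequence have capacity at least $\Gamma r$. The other nodes of its path have capacity at most $r/\Gamma$. Setting $x=1/m$ and splitting each client evenly over its sequence is thus feasible, with value at most $4\Delta$. On the other hand, every solution $R$ meets every sequence of $m$ nodes, even with doubled capacities.

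Let $h(v)<m$ be the largest number of nodes in a sequence that ends at $v$ and avoids $R$, with $h(v)=0$ for $v\in R$. Call a nonempty prefix $u$ of $\sigma$ *visible* if no later letter of $\sigma$ exceeds the level of $u$. Let $H_a(\sigma)$ be the maximum of $h$ over the visible prefixes of level at most $a$, or 0 if there is none. For $\sigma a\notin R$ we have $h(\sigma a)=H_{a-1}(\sigma)+1$.

Call $\sigma a$ a *record* if $h(\sigma a)>H_a(\sigma)$. If $\sigma a$ is neither a record nor in $R$, then $H_a(\sigma)\ge H_{a-1}(\sigma)+1$. Each $\sigma$ has at most $m$ such children, so these nodes cost at most $m\Delta$ in total.

In a stretch of a word that has no letter above $a$, successive records of level $a$ have increasing values of $h$. The stretch thus contains at most $m$ of them. A random word of length $\Delta$ has at most $1+\Delta p_a/(B-1)$ maximal stretches in expectation. It passes through a node of level $a$ with probability $p_a$ times the cost of that node. Hence the records of level $a$ cost at most
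$$\frac m{p_a}+\frac{m\Delta}{B-1}\le\frac\Delta4 .$$
All records together cost at most $m\Delta$, so $R$ costs at least $2m\Delta$. The gap is at least $m/2$. Finally, $n\le(4m)^{O(\Delta)}$, so $\log\log n=O(m\log m)$. ∎

## 6 An algorithm for the Replica Counting problem

**Theorem 3.** *Under the Multiple policy, Replica Counting has a deterministic polynomial algorithm that returns a valid solution of cost at most $64\,\mathrm{OPT}$. Without bandwidth constraints, the cost is at most $8\,\mathrm{OPT}$.*

Let $(x,y)$ be an optimal solution of the relaxation, and let $X=X(\mathcal N)$. By (1) and (2), $X\ge1$. We shall build a polytope of valid assignments in which only $O(X)$ constraints, apart from nonnegativity, can be tight at once. Its vertices then use only $O(X)$ replicas.

### 6.1 Algorithm

The vector $x$ never changes.

**Pass 1 –** This pass selects a small set $\Lambda$ of *checkpoints* that control all links. Visit the nodes bottom-up. Skip $j$ if $b_j=0$, or if some checkpoint $g\in T_j$ has $S_g\ge b_j$. Otherwise add $j$ to $\Lambda$. Its *zone* $Z_j$ is $T_j$ minus the subtrees of the earlier checkpoints.

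When $j$ is added, consider the pairs $(v,k)$ with $v\in Z_j$ and $\ell_{vk}>0$. If there are any, choose one that maximizes $s_k\ell_{vk}/x_{vk}$, and *pull* it. This means moving to $v$ the requests for $k$ that are issued below $v$ and served above $v$, until none is left or $v$ is full.

In the next two passes, $y$ denotes the resulting assignment and $\sigma_g$ the resulting value of $S_g$.

**Pass 2 –** For each object $k$, visit the nodes bottom-up. Mark $v$ for $k$ in either of two cases:

- $(v,k)$ was pulled;
- $v$ and the descendants reachable from it through unmarked nodes only have total weight $x_{\cdot k}$ at least $1/2$. Marked descendants are not counted.

A *region* of $k$ is a connected component of the unmarked nodes. Each marked node $v$ defines up to two *blocks* of $k$. One is $\{v\}$. The other is the path from $v$ up to, but excluding, its nearest marked proper ancestor, if there is one.

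By Lemma 4 below, $P_i$ contains a node marked for $k(i)$. Let $E_i$ be the set of nodes of $P_i$ strictly below the first such node or strictly above the last. The rest of $P_i$ is a disjoint union of blocks of $k(i)$. For each of these blocks $B$, let
$$\varphi_{iB}=\frac{y_i(B)}{1-y_i(E_i)} .$$
Let $\varphi_{iB}=0$ for all other blocks. Then $\sum_B\varphi_{iB}=1$.

**Pass 3 –** We form a second linear program. It has a variable $\lambda_{vk}\ge0$ for each unmarked pair with $x_{vk}>0$, and a variable $\mu_{Bv}\ge0$ for each block $B$ and each $v\in B$. Define the linear expressions
$$y'_{iv}=\lambda_{v,k(i)}\,\frac{y_{iv}}{x_{v,k(i)}}\quad(v\in E_i),$$
$$\ell'_{vk}=\sum_{i:\,k(i)=k,\ v\in E_i}r_iy'_{iv}+\sum_{B\text{ block of }k,\ v\in B}\mu_{Bv},$$
where $y'_{iv}=0$ if $x_{v,k(i)}=0$. Compute $L'$, $S'$ and the read cost from $\ell'$. The constraints are
$$
\begin{aligned}
&\text{(a)}\quad \textstyle\sum_{v\in G}\lambda_{vk}\le\frac12 &&\text{for each object $k$ and region $G$ of $k$},\\
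&\text{(b)}\quad \textstyle\sum_{v\in B}\mu_{Bv}=\sum_i r_i\varphi_{iB}\,(1-y'_i(E_i))&&\text{for each block }B,\\
&\text{(c)}\quad L'_v\le W_v&&\text{for each node }v,\\
&\text{(d)}\quad S'_g\ge\sigma_g&&\text{for each }g\in\Lambda,\\
&\text{(e)}\quad \textstyle 2\sum_{v,k}\lambda_{vk}+\sum_v L'_v/W_v\le 3X+|\Lambda| .
\end{aligned}
$$
Find a vertex of this polytope that minimizes the read cost. Place a replica on each pair with $\ell'_{vk}>0$, and assign the requests as in Lemma 5.

### 6.2 Proof of the guarantee

**Lemma 2.** *Pass 1 has the following properties.*

1. *It preserves (1), (4) and QoS, and it decreases no $S_j$.*
2. *Constraints (2) and (3) hold on every pair that has not been pulled.*
3. *Once a checkpoint $j$ has been treated, $y$ no longer changes on $T_j$.*
4. *Every assignment with $S_g\ge\sigma_g$ for all $g\in\Lambda$ satisfies all link constraints.*

*Proof.* A pull moves requests down their own paths, into free capacity. This gives property 1. It increases $y$ only on the pulled pair, which gives property 2. After $j$ has been treated, every pull occurs at a node outside $T_j$, and it affects only that node and its ancestors. This gives property 3.

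If $b_j>0$, some checkpoint $g\in T_j$ has $\sigma_g\ge b_j$. For a skipped node this is the skipping rule. For a checkpoint, take $g=j$ and use (6) with property 1. Property 4 follows because $S_j\ge S_g$. ∎

**Lemma 3.** $|\Lambda|\le14X$.

*Proof.* The checkpoints form a forest under ancestry, and their zones are disjoint. Suppose that this forest has $q$ leaves. By (5), the zone of each leaf has weight at least 1.

Call a checkpoint $j$ *light* if it has exactly one child $g$, it is the only child of a checkpoint $h$, and $X(Z_j\cup Z_h)\le1/3$.

At most $2q$ checkpoints do not have exactly one child. At most $2q$ are roots or have a sibling. At most $6(X-q)$ fail only the weight condition, since each zone is counted at most twice and no leaf zone is counted. So at most $6X$ checkpoints are not light.

Fix a light checkpoint $j$, and consider the moment just before its pull. No pair of $Z_j$ has been pulled yet, so (2) and (3) hold on $Z_j$. Since $j$ was not skipped, $S_g<b_j$. Since $T_h\setminus T_j=Z_h$, constraint (6) and Lemma 2 give $S_j\ge(2b_h+b_j)/3$. Hence
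$$\sum_{v\in Z_j}\sum_k s_k\ell_{vk}=S_j-S_g>\tfrac23\,(b_h-S_g)>0 .$$
As $X(Z_j)\le1/3$, the chosen pair $(v,k)$ satisfies $s_k\ell_{vk}/x_{vk}>2(b_h-S_g)$.

Let $\ell^+$ be the value of $\ell_{vk}$ after the pull. The node $h$ is not skipped later, so $S_j<b_h$ still holds after the pull. Therefore $s_k\ell^+<b_h-S_g$, and
$$\ell^+<\frac{\ell_{vk}}{2x_{vk}}. \tag{8}$$

By (8) and (3), object $k$ now uses less than half of the capacity of $v$. By (3), the other objects use at most one third. The pull therefore stopped because no request was left. So the final assignment satisfies:

(∗) no request for $k$ issued below $v$ is served above $v$.

By (2), the clients of $k$ that used $v$ before the pull have total rate at least $\ell_{vk}/x_{vk}$. By (8), one of them, say $i$, ends with $0<y_{iv}<1/2$. By (∗), more than half of its requests are served strictly below $v$. Let $A_j$ be the set of pairs $(v',k)$ with $v'\in P_i$ strictly below $v$.

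The sets $A_j$ of distinct light checkpoints are disjoint. Indeed, if two of them meet, they concern the same object, and one pulled node is a proper ancestor of the other. The client chosen for the upper node then lies below the lower node, contrary to (∗). For the same reason, $A_j$ contains no pair pulled by a light checkpoint.

Thus at most $6X$ of the sets $A_j$ contain a pulled pair. By (2), each of the others has weight more than $1/2$, so there are at most $2X$ of those. In total, $|\Lambda|\le6X+6X+2X$. ∎

**Lemma 4.** *There are at most $4X+2|\Lambda|$ blocks. Each region has weight less than $1/2$ for its object. Each $P_i$ contains a node marked for $k(i)$, and $y_i(E_i)<1$.*

*Proof.* The marks due to weight are charged to disjoint sets of pairs, each of weight at least $1/2$. So there are at most $2X+|\Lambda|$ marks, each with at most two blocks. The top node of a region was not marked, which bounds the weight of the region.

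Constraint (2) holds on unmarked pairs. Hence a path of unmarked nodes serves less than half of any client. It follows that $P_i$ is not such a path. Since $E_i$ consists of at most two such paths, $y_i(E_i)<1$. ∎

**Lemma 5.** *The polytope of Pass 3 has a point with $\ell'=\ell$. Each of its points gives a valid assignment with rates $\ell'$.*

*Proof.* Take $\lambda=x$. Let $\mu_{Bv}$ be the sum of $r_iy_{iv}$ over the clients whose decomposition contains $B$. Then $y'=y$ on each $E_i$, and $\ell'=\ell$. Constraints (a)–(d) follow from the definitions and from Lemmas 2 and 4.

For (e), a node without a pull has $L_v/W_v\le\sum_kx_{vk}$ by (3). Each of the at most $|\Lambda|$ other nodes has $L_v/W_v\le1$. Also $2\sum\lambda_{vk}\le2X$.

Now take any point. We have $y'_{iv}\le\lambda_{v,k(i)}$, and $E_i$ meets at most two regions. So (a) gives $y'_i(E_i)\le1$. Client $i$ sends the fraction $y'_{iv}$ to each $v\in E_i$. It divides the remainder among its blocks according to $\varphi_{iB}$. Each block divides what it receives among its nodes in proportion to $\mu_{Bv}$.

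By (b), the resulting rates are $\ell'$. QoS holds because the blocks of $i$ lie inside $P_i$. Capacities hold by (c), and bandwidths by (d) and Lemma 2. ∎

*Proof of Theorem 3.* Each variable contributes to only one rate $\ell'_{vk}$. So the number of replicas is at most the number of positive variables. At a vertex, this is at most the number of tight constraints among (a)–(e).

Each tight constraint of type (a) or (c) contributes 1 to the left side of (e), so there are at most $3X+|\Lambda|$ of them. Adding the constraints (b), (d) and (e), we get
$$|R|\le(3X+|\Lambda|)+(4X+2|\Lambda|)+|\Lambda|+1\le 8X+4|\Lambda|\le64X .$$
Without bandwidth constraints, $\Lambda$ is empty and $|R|\le8X$.

By Lemmas 2 and 5, the read cost is at most that of the relaxation. Lemma 1 gives the ratios. The algorithm solves two linear programs of polynomial size and makes at most $n$ pulls. ∎

## 7 An algorithm for the Replica Placement problem

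**Theorem 4.** *Let $0<\varepsilon\le1/2$. Under the Multiple policy, Replica Placement has a randomized algorithm with expected time polynomial in the input size and $1/\varepsilon$. Its solution always satisfies QoS, and exceeds capacities and bandwidths by a factor at most $1+\varepsilon$. Its expected cost is*
$$O\bigl(\varepsilon^{-3}\log(\varepsilon^{-1}\log n)\bigr)\cdot\mathrm{OPT},$$
*where* OPT *refers to the original capacities and bandwidths.*

### 7.1 Rerouting and sampling

Call $(x,y)$ *consistent* if it satisfies (1)–(3). For such a pair, let
$$\rho_{ij}=\frac{y_{ij}}{x_{j,k(i)}}\le1,\qquad a_{jk}=\frac{t_{jk}\ell_{jk}}{x_{jk}}\le W_j,$$
with $0/0=0$. Then $L_j=\sum_ka_{jk}x_{jk}$.

A vector $w\ge0$ is an *$\eta$-substitute* if it vanishes wherever $x$ does and
$$\sum_{j\in Q}\rho_{ij}\,w_{j,k(i)}\ge y_i(Q)-\eta$$
for every client $i$ and every initial segment $Q$ of $P_i$.

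**Lemma 6 (rerouting).** *Let $w$ be an $\eta$-substitute with $\eta<1$, and let $x'=w/(1-\eta)$. We can compute $y'$ such that $(x',y')$ is consistent. The load of $j$ is then at most $\sum_ka_{jk}w_{jk}/(1-\eta)$. The traffic on each link grows by a factor at most $1/(1-\eta)$.*

*Proof.* Go up $P_i$, and assign to each node $j$ as much of the remaining fraction as possible, up to $\rho_{ij}x'_{j,k(i)}$. For an initial segment $Q$, the fraction left over is at most
$$1-\frac{y_i(Q)-\eta}{1-\eta}=\frac{1-y_i(Q)}{1-\eta}.$$
This bounds the traffic, and for $Q=P_i$ it gives (1). The inequalities $y'_{ij}\le\rho_{ij}x'_{j,k(i)}$ give (2), (3) and the bound on the load. ∎

**Lemma 7 (sampling at rate $\alpha$).** *For a node $j$, we can draw a random vector $(\omega_{jk})_k$ with mean $(x_{jk})_k$ such that:*

- *$\omega_{jk}=x_{jk}$ if $x_{jk}\ge1/\alpha$, and $\omega_{jk}\in\{0,1/\alpha\}$ otherwise;*
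- *$\sum_ka_{jk}\omega_{jk}\le L_j+W_j/\alpha$ in every outcome.*

*Proof.* Start from $\omega=x$. While two coordinates lie strictly between $0$ and $1/\alpha$, choose a line in these two coordinates along which $\sum_ka_{jk}\omega_{jk}$ is constant. Move along it until one of the two reaches $0$ or $1/\alpha$, choosing the direction at random so as to preserve the mean.

At most one such coordinate remains. Round it to $0$ or $1/\alpha$, again preserving the mean. This adds at most $W_j/\alpha$ to the sum. ∎

Different nodes are always sampled independently. For a fixed object, the variables $\omega_{jk}$ are therefore independent.

We use the following form of Chernoff's bound. Let $Y$ be a sum of independent nonnegative variables, each either constant or at most $1/\alpha$. If $Y$ has mean $\mu>0$, then for $d>0$,
$$\Pr[Y<\mu-d]\le\exp\bigl(-\alpha d^2/(2\mu)\bigr).\tag{9}$$

The next lemma makes all clients of an object rank the nodes in the same order.

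**Lemma 8.** *Given a consistent pair, we can change $y$ in polynomial time, keeping $x$, $\ell$ and consistency, and find numbers $\gamma_i$ and $\pi_{jk}$ such that*
$$\rho_{ij}=\min\bigl(1,\max(0,\gamma_i-\pi_{j,k(i)})\bigr)$$
*whenever $j\in P_i$ and $x_{j,k(i)}>0$. Loads and traffic do not change.*

*Proof.* On the support of $x$, minimize $\sum_{i,j}r_iy_{ij}^2/(2x_{j,k(i)})$. The constraints are $\sum_jr_iy_{ij}=r_i$, the given values of $\ell_{jk}$, and $0\le y_{ij}\le x_{j,k(i)}$.

This convex quadratic program is solvable in polynomial time [12]. Its optimality conditions are the stated formula, where $\gamma_i$ and $\pi_{jk}$ are the multipliers of the equalities. Given the optimum, they can be found by linear programming. Loads and traffic depend only on $\ell$. ∎

Finally, take a centroid decomposition of the tree on $\mathcal N$. Let $\mathrm{Cen}(v)$ be the set of centroids of the pieces that contain $v$. It has at most $1+\log_2n$ elements. Every path contains a node $c$ that lies in $\mathrm{Cen}(v)$ for all $v$ on the path, namely the first of its nodes to be chosen as a centroid.

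### 7.2 Algorithm

Let $\delta=1/\lceil18/\varepsilon\rceil$ and $M=\lceil2\delta^{-2}\ln(2n^2)\rceil$. Let $\alpha$ be the least integer, at least $\delta^{-2}$, such that
$$p:=4M(1+\log_2n)\,e^{-\alpha\delta^2}\le\delta^2/M .$$
Then $\alpha=O(\varepsilon^{-2}\log(\varepsilon^{-1}\log n))$.

We start from an optimal solution of the relaxation. Each pass replaces the current pair $(x,y)$ by means of Lemma 6.

**Pass 1 –** Call a non-root node $j$ *remote* for $k$ if $y_i(T_j)<\delta$ for every client $i$ of $k$. Let $w$ be $0$ on remote pairs and equal to $x$ elsewhere. Reroute with $\eta=\delta$.

**Pass 2 –** Sample all nodes at rate $M$. Repeat until the sample is a $\delta$-substitute, and reroute. Every positive $x_{jk}$ is now at least $1/M$.

**Pass 3 –** Apply Lemma 8. For a path $J$ and a real number $\tau$, let
$$J_{k,\tau}=\{j\in J:\ x_{jk}>0,\ \pi_{jk}<\tau\}.$$
The *tests* of a pair $(v,k)$ are the sets $J_{k,\tau}$ where $\tau$ is arbitrary and $J$ is the path from $v$ to some $c\in\mathrm{Cen}(v)$, with or without $c$. Below, $x(A)$ and $\omega(A)$ denote sums over $j\in A$ for the object under discussion.

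Run $1/\delta$ rounds, all based on the same $x$. Initially no node is *frozen*. Round $h$ produces a vector $w^h$ as follows.

1. Sample each unfrozen node at rate $\alpha$. On frozen nodes, set $\omega=x$.
2. Say that a test $A$ *fails* if $\omega(A)<(1-\delta)x(A)-\delta$.
3. *Repair* $(v,k)$ if $v$ is unfrozen, $x_{vk}>0$, and one of its tests fails. Set $w^h_{vk}=\omega_{vk}+x_{vk}$ on repaired pairs, and $w^h=\omega$ elsewhere.
4. If the sum of $a_{vk}x_{vk}$ over the objects just repaired at $v$ exceeds $\delta L_v$, freeze $v$ for all later rounds.

Let $w$ be the average of the vectors $w^h$, and reroute with $\eta=3\delta$. Place a replica on each pair with $w_{jk}>0$.

Step 4 handles the interaction between objects. Repairs for many objects may fall on the same node. This can happen in only one round, and one round has weight $\delta$ in the average.

### 7.3 Proof of the guarantee

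**Lemma 9.** *The vector of Pass 1 is a $\delta$-substitute. The final write cost is at most $1/\delta$ times that of the relaxation. Each trial of Pass 2 succeeds with probability at least $1/2$.*

*Proof.* Descendants of remote nodes are remote. So the remote nodes of $P_i$ form an initial segment, which serves less than a fraction $\delta$ of client $i$. This proves the first claim.

Later passes never enlarge the support of $x$. If the link above $j$ lies above a final replica of $k$, then $j$ is not remote for $k$. By (7), $z_{jk}\ge\delta$. This proves the second claim.

Pass 2 requires at most $n^2$ inequalities. Each concerns a sum of mean $y_i(Q)\le1$. By (9), each fails with probability at most $e^{-M\delta^2/2}\le1/(2n^2)$. ∎

**Lemma 10.** *In every outcome, the vector $w$ of Pass 3 is a $3\delta$-substitute, and*
$$\sum_ka_{jk}w_{jk}\le(1+2\delta)L_j+W_j/\alpha .$$

*Proof.* Fix a round $h$, an object $k$, a path $Q$ and a threshold $\tau$. Let $c\in Q$ lie in $\mathrm{Cen}(v)$ for all $v\in Q$. Split $Q$ into two paths that start at $c$, and remove $c$ from the second.

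List the elements of $Q_{k,\tau}$ in one part as $v_1,\dots,v_q$, moving away from $c$. Each set $A_b=\{v_1,\dots,v_b\}$ is a test of $(v_b,k)$. Take the largest $b$ for which $A_b$ does not fail, allowing $A_0=\emptyset$. Every later node is repaired or frozen, so it has $w^h\ge x$. Thus $w^h(A_q)\ge(1-\delta)x(A_q)-\delta$. Adding the two parts and averaging over the rounds gives
$$w(Q_{k,\tau})\ge(1-\delta)\,x(Q_{k,\tau})-2\delta .$$

Now let $Q$ be an initial segment of $P_i$, and let $k=k(i)$. For $0<\theta<1$, Lemma 8 shows that $\{j\in Q:\rho_{ij}>\theta\}=Q_{k,\gamma_i-\theta}$. Therefore
$$\sum_{j\in Q}\rho_{ij}w_{jk}=\int_0^1w(Q_{k,\gamma_i-\theta})\,d\theta\ge(1-\delta)\,y_i(Q)-2\delta\ge y_i(Q)-3\delta .$$

It remains to bound the load. In each round, $\omega$ contributes at most $L_j+W_j/\alpha$ by Lemma 7. Repairs contribute at most $\delta L_j$, except in at most one round, where they contribute at most $L_j$. Their average is thus at most $2\delta L_j$. ∎

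**Lemma 11.** *In Pass 3, $\Pr[w_{vk}>0]\le(\alpha/\delta+2)\,x_{vk}$.*

*Proof.* Fix a round and condition on the earlier rounds. This determines the frozen nodes. By (9), a test of weight $\mu>0$ fails with probability at most
$$\exp\Bigl(-\frac{\alpha\delta^2(\mu+1)^2}{2\mu}\Bigr)\le e^{-\alpha\delta^2}e^{-\mu/2},$$
where we used $\alpha\delta^2\ge1$.

The tests on one path are nested, and a test with $q$ elements has $\mu\ge q/M$. Moreover, $\sum_{q\ge1}e^{-q/(2M)}\le2M$. A pair has at most $2(1+\log_2n)$ paths, so it is repaired with probability at most $p$.

The expected repaired load at $v$ is thus at most $pL_v$. By Markov's inequality, $v$ becomes frozen in this round with probability at most $p/\delta$.

If $x_{vk}=0$, then $w_{vk}=0$. Otherwise $x_{vk}\ge1/M$. For $w_{vk}$ to be positive, some round must sample a positive value for the pair, repair it, or freeze $v$. Summing over the $1/\delta$ rounds,
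$$\Pr[w_{vk}>0]\le\frac{\alpha x_{vk}+p+p/\delta}{\delta}\le\frac{\alpha}{\delta}x_{vk}+\frac2M\le\Bigl(\frac\alpha\delta+2\Bigr)x_{vk}.\qquad∎$$

*Proof of Theorem 4.* Rerouting stays inside the paths $P_i$, so QoS holds. By consistency, requests are served only where a replica is placed.

Both $1/M$ and $1/\alpha$ are at most $\delta$. By Lemmas 6, 7, 9 and 10, the final load of $j$ is at most
$$\frac1{1-\delta}\cdot\frac{1+\delta}{1-\delta}\cdot\frac{1+3\delta}{1-3\delta}\,W_j\le\frac{W_j}{1-9\delta}\le(1+\varepsilon)W_j .$$
The traffic on each link grows by a factor at most $(1-\delta)^{-2}(1-3\delta)^{-1}\le1+\varepsilon$. So does the read cost. The write cost is bounded in Lemma 9.

Sampling preserves the mean, and conditioning on success in Pass 2 at most doubles it. So Passes 1 and 2 multiply the expectation of $\sum\mathrm{sc}_{jk}x_{jk}$ by at most $2/(1-\delta)^2$. By Lemma 11, the expected storage cost is $O(\alpha/\delta)$ times that of the relaxation. Lemma 1 gives the ratio.

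There are polynomially many distinct tests, and Pass 2 needs at most two trials in expectation. The expected time is therefore polynomial. ∎

## 8 Extensions

### 8.1 With integer numbers of requests

Suppose that all $t_{jk}$ and $s_k$ equal 1, and that rates, capacities and finite bandwidths are integers. For a fixed $R$, consider the constraints on the variables $r_iy_{ij}$. They form two laminar families, one indexed by clients and one by nodes and subtrees. The matrix is thus totally unimodular. In this case, Theorem 3 also holds when each server must receive an integer number of requests from each client, as in [1].

### 8.2 With the *Upwards* policy

The papers [3, 4, 5] allow a client to receive a replica of its own. We model this by assuming that each client $i$ is the only child of a node of $P_i$ whose capacity suffices to serve it. This excludes the example of Section 3.2.

**Corollary 1.** *Under this assumption, Replica Counting with the Upwards policy has a polynomial algorithm with ratio 256. The ratio is 16 without bandwidth constraints.*

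*Proof.* Take the set $R$ of Theorem 3, and let $U$ be the set of nodes that it uses. Consider the polytope of valid assignments for $R$. It has $|\mathcal C|$ equalities and $|U|$ capacity constraints.

The expression $S_j$ depends on $j$ only through $U\cap T_j$. These sets form a laminar family, so at most $2|U|$ link constraints are needed. A vertex of minimum read cost therefore has at most $|\mathcal C|+3|U|$ positive coordinates, and it splits at most $3|U|$ clients.

Move each split client to a replica on its own parent. This increases no traffic and no other load. We obtain at most $4|R|$ replicas, and at most $2|R|$ without bandwidth constraints. The *Multiple* optimum is a lower bound on the *Upwards* optimum. ∎

## 9 Related work

The model and the questions come from [1]. Its journal version [2] shows that QoS constraints make the *Multiple* policy NP-complete for one object and identical servers. Cidon, Kutten and Soffer [13] treat several objects on a tree without server capacities. Baev, Rajaraman and Swamy [14] study several objects in a different model, with limited cache space and metric access costs.

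The closest approximation results concern one object, identical servers, unit costs and private client replicas. Benoit, Larchevêque and Renaud-Goud [3] obtain a ratio linear in the maximum degree under QoS constraints. Arora et al. [4] obtain a constant ratio on trees, and Aggarwal et al. [5] a ratio linear in the treewidth of an undirected network. Corollary 1 gives a constant ratio on trees with any number of objects, heterogeneous servers and bandwidth constraints.

For one object without link constraints, submodular covering [6] gives a ratio logarithmic in the total demand. Chuzhoy and Naor [7] found a contrast between unit and arbitrary costs for vertex cover with hard capacities. Theorems 1 and 3 show a much wider one here.

Section 6 borrows several ideas. Cutting a tree into regions of small fractional weight appears in [5]. Counting the positive coordinates of a vertex, also used in Corollary 1, follows Lenstra, Shmoys and Tardos [15]. Constraint (6) resembles the lot-sizing inequalities of [16]. The new steps are the checkpoints and the polytope of Pass 3, which rounds all objects together without violating a constraint.

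In Section 7, Pass 1 is filtering in the sense of Lin and Vitter [17], and Lemma 7 is standard dependent rounding [18]. Sampling followed by repairs along an ordering is the quasi-uniform sampling of Varadarajan [19]. Chan, Grant, Könemann and Sharpe [20] refined it and applied it to covering problems with priorities. There, adding a set can never violate a constraint, whereas our repairs consume capacity shared by all objects. The rounds and the freezing rule address this, and Lemma 8 supplies the priority order. Theorem 1 uses the classical transformation of a flow problem into a transportation problem.

## 10 Conclusion

Under the *Multiple* policy, the number of replicas can be approximated within a constant factor for any number of objects, with heterogeneous servers and with all QoS and bandwidth constraints respected. Arbitrary storage costs make the problem far harder. A tolerance of $1+\varepsilon$ on capacities and bandwidths brings the expected ratio down to $O_\varepsilon(\log\log n)$, including read costs and write costs measured to the root.

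Several questions remain. Proposition 1 limits our relaxation, but it does not exclude a constant ratio by another method. The best dependence on $\varepsilon$ is not known. Finally, Theorem 1 uses costs that depend on both the node and the object. We do not know whether a constant ratio without violation is possible when the cost of a replica depends only on its object.
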